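# Population Entropy Flows and the Generalization Error of Markov Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Dupuis, Haddouche, Deligiannidis and Simsekli bound the generalization error of a Markov algorithm by $\sqrt{K/n}$. Their complexity $K$ accumulates a discrepancy between the kernel of the algorithm and a prior kernel, discounted at the rate $\gamma$ at which the prior dissipates entropy. We show that, for minibatch algorithms, this discrepancy may be measured *after averaging the kernel over the data*. The original complexity then survives only in a remainder, which is $O(b^2\log^2K/(\gamma^2n))$ for bounded losses and batch size $b$. The bound is time-uniform and holds with high probability. It requires no ergodicity, smoothness or added noise from the algorithm, and it covers all the diffusive priors of the earlier work.

We then determine, up to logarithms, how large the per-step discrepancy can be before a small averaged discrepancy stops ensuring generalization. For $b=1$, the earlier analysis tolerates a discrepancy of order $\gamma n$. The true threshold is $\gamma n$ when $\gamma\le 1/n$, it is $(\gamma n)^2$ when $\gamma$ lies between $1/n$ and $n^{-1/2}$, and it is exponential in $\gamma\sqrt n$ beyond that.

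**Keywords:** Generalization Bounds, Markov Algorithms, Entropy Flow, Hypercontractivity.

## 1. Introduction

A learner receives a dataset $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$ and looks for a parameter $w\in\mathcal H$ with small population risk $\mathcal R(w):=\mathbb E_{z\sim\mu_z}[\ell(w,z)]$. It can only evaluate the empirical risk $\widehat{\mathcal R}_S(w):=\frac1n\sum_i\ell(w,z_i)$, so one needs to control the gap $G_S:=\mathcal R-\widehat{\mathcal R}_S$ at its output. We consider algorithms whose iterates form a Markov chain with a data-dependent kernel $P_S$, such as stochastic gradient descent (SGD) and stochastic gradient Langevin dynamics (SGLD).

**Entropy flows for Markov algorithms.** Dupuis et al. (2025a) run such a chain on a Poisson clock and compare its law $\rho_t^S$ with the invariant measure $\pi$ of a data-independent kernel $P$. Write $K_t:=\mathrm{KL}(\rho^S_t\|\pi)$ and $v_t:=\mathrm d\rho_t^S/\mathrm d\pi$. They assume regularity of $v_t$ and a modified logarithmic Sobolev inequality (LSI) with constant $\gamma$ for $(P,\pi)$, and prove

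$$K_T\le\int_0^Te^{-\gamma(T-t)}\Delta_{P,P_S}(v_t)\,\mathrm dt+e^{-\gamma T}K_0,\qquad \Delta_{P,P_S}(v_t):=\mathbb E_{\rho_t^S}[(P_S-P)\log v_t].\tag{1}$$

They call $\Delta_{P,P_S}$ the *expansion term*. Their main result, Theorem 7, inserts (1) in the PAC-Bayesian inequality

$$\mathbb E_{\rho_T^S}[G_S]\le\frac{2s}{\sqrt n}\Big\{K_T+\log\frac3\zeta\Big\}^{1/2},\tag{2}$$

which holds with probability $1-\zeta$ for $s^2$-subgaussian losses. This extends the analysis of SGLD by Mou et al. (2018).

**Other time-uniform bounds.** The extended version (Dupuis et al., 2025b) weakens the regularity conditions and keeps the form (1)–(2). Harel et al. (2025) and Maurer et al. (2025) control the divergence from the prior through a stationary Gibbs law. In all these results the complexity is, on average, at least the mutual information between the output and $S$. They become vacuous once this information exceeds $n$.

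A second line of work uses ergodic properties of the algorithm itself (Farghly and Rebeschini, 2021; Futami and Fujisawa, 2023; Zhu et al., 2023). Bounds based on subsets of the data or on reference gradients (Negrea et al., 2019; Bu et al., 2020; Wang and Mao, 2022) lower the cost of each step, but add these costs over the whole trajectory.

**From the empirical kernel to the population kernel.** The expansion term is large when individual data points move the parameter far, compared with the noise of the prior. This is typical in high dimension. The averaged kernel $\bar P:=\mathbb E_S[P_S]$ may nevertheless be close to $P$, since a random data point acts as noise. The obstacle to using $\bar P$ is that the algorithm reuses its data indefinitely, so the next minibatch is not independent of the current iterate. We remove this obstacle with an entropy flow that is conditioned on a slowly shrinking part of the dataset.

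**Contributions.**

1. Theorem 5 replaces the expansion term in (1), over a final time window of any length $\tau$, by a divergence between $\bar P$ and $P$. The choice $\tau=0$ gives back (2). For bounded losses, the choice $\tau=\gamma^{-1}\log K$ leaves only a logarithmic dependence on a bound $K$ for $K_t$.
2. For SGLD, the squared gradient norm is replaced by the inner product of two independent stochastic gradients (Corollary 8).
3. Theorem 9 finds, for every $\gamma\le1/2$ and up to logarithms, the largest per-step discrepancy that any result of this type can tolerate. Its proof gives an update rule that overfits with independent minibatches and generalizes with random reshuffling.
4. We ask the prior to be hypercontractive, which is stronger than a modified LSI. All the diffusive priors of Dupuis et al. (2025a) qualify, with a constant at least as good. Proposition 10 shows that Theorem 5 is false under a modified LSI alone.

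## 2. Technical Background

**Minibatch kernels.** The parameter space $\mathcal H$ and the data space $\mathcal Z$ are standard Borel. An algorithm is a jointly measurable family of Markov kernels $(P_u)_{u\in\mathcal Z^b}$ on $\mathcal H$. A *batch* is an ordered tuple of $b$ distinct indices in $[n]$. Starting from $X_0\sim p_0$, step $k$ draws an independent uniform batch $B_k$ and samples $X_k\sim P_{S_{B_k}}(X_{k-1},\cdot)$. Thus

$$P_S=\mathbb E_B[P_{S_B}],\qquad \bar P=\int P_u\,\mathrm d\mu_z^{\otimes b}(u).$$

Given $S$, we denote by $\mu_k^S$ the law of $X_k$. We denote by $\rho_t^S$ the law of $Y_t:=X_{N_t}$, where $N$ is an independent Poisson process of intensity one.

**Relative entropy.** We use convexity, data processing and the chain rule for $\mathrm{KL}$, along with three standard facts.

- *Donsker–Varadhan.* We have $\mathrm{KL}(\nu\|\pi)=\sup_f\{\nu(f)-\log\pi(e^f)\}$ over bounded $f$. The resulting inequality extends to all $f\ge0$.
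- *Superadditivity.* The divergence of a joint law from a product measure is at least the sum of the divergences of its marginals from the factors.
- *Subgaussian squares.* If $\mathbb Ee^{\lambda W}\le e^{\lambda^2v/2}$ for all real $\lambda$, then $\mathbb Ee^{W^2/(4v)}\le\sqrt2$.

The loss is $s^2$-subgaussian if, for every $w$, the variable $W=\ell(w,z)-\mathcal R(w)$ satisfies the last hypothesis with $v=s^2$.

**Hypercontractive priors.** Throughout, $\gamma\in(0,1)$ and $\theta:=1-\gamma$.

**Definition 1** *A data-independent kernel $P$ with invariant probability $\pi$ is $\gamma$-hypercontractive if $\|Pf\|_{L^{1+1/\theta}(\pi)}\le\|f\|_{L^{1+\theta}(\pi)}$ for all $f\ge0$.*

Three classical theorems provide examples.

- The Gaussian kernel $P(x,\cdot)=\mathcal N(\theta x,\sigma^2I_d)$ is $\gamma$-hypercontractive (Nelson, 1973).
- So is the kernel on $\{\pm1\}^d$ that independently replaces each coordinate by a uniform sign with probability $\gamma$ (Bonami, 1970). We call it the *cube prior*.
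- Suppose that $\pi\propto e^{-V}$ satisfies $\mathrm{Ent}_\pi(f)\le\frac2\kappa\mathbb E_\pi\|\nabla\sqrt f\|^2$. Then its Langevin semigroup at time $t_0$ is a contraction from $L^p(\pi)$ to $L^q(\pi)$ whenever $q-1\le e^{2\kappa t_0}(p-1)$ (Gross, 1975; Bakry et al., 2014, Theorem 5.2.3). Definition 1 therefore holds with $\gamma=1-e^{-\kappa t_0}$.

The last class is that of Theorem 9 in Dupuis et al. (2025a). Their constant is $\kappa t_0/(1+\kappa t_0)$ in general and $1-e^{-\kappa t_0}$ for $\kappa$-strongly convex $V$.

We use hypercontractivity through its entropic dual form, which is known (Ahlswede and Gács, 1976; Carlen and Cordero-Erausquin, 2009). See also Salez (2026) for the case $R=P$, and Dupuis et al. (2025a, Proposition 20) for a Poissonized analogue. Appendix A contains a proof.

**Lemma 2** *If $(P,\pi)$ is $\gamma$-hypercontractive, then for every probability $\nu$ and every kernel $R$,*

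$$\mathrm{KL}(\nu R\|\pi)\le\theta\,\mathrm{KL}(\nu\|\pi)+(1+\theta)\,\mathbb E_{x\sim\nu}\big[\mathrm{KL}(\delta_xR\|\delta_xP)\big].$$

*In particular, the modified LSI $\mathbb E_\pi[f(I-P)\log f]\ge\gamma\,\mathrm{Ent}_\pi(f)$ holds.*

**Two discrepancies.** Fix $\alpha>1$. The *population expansion* is the Rényi divergence

$$\bar\Delta(x):=\frac1{\alpha-1}\log\int\Big(\frac{\mathrm d\,\delta_x\bar P}{\mathrm d\,\delta_xP}\Big)^\alpha\mathrm d\,\delta_xP,$$

which is infinite unless $\delta_x\bar P\ll\delta_xP$. The *empirical expansion* $\Delta_S\in[0,\infty]$ is any measurable upper bound on $\mathrm{KL}(\delta_xP_{S_B}\|\delta_xP)$ over all $x$ and all batches $B$. Apply Lemma 2 conditionally on the batches, and then use convexity. When $p_0=\pi$, this gives

$$\mathrm{KL}(\mu_k^S\|\pi)\le2\Delta_S/\gamma\quad\text{and}\quad K_t\le2\Delta_S/\gamma\qquad\text{for all }k,t.\tag{3}$$

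## 3. An Entropy Flow with a Shrinking Dataset

### 3.1. Pools of batches

Fix an integer $M\ge\frac\alpha{\alpha-1}(1+\frac1\theta)$ and set $m:=Mb$. For $\alpha=2$ and $\gamma\le1/2$ we take $M=6$.

We generate the batch of step $k$ in two stages. First we draw a *pool* of $M$ independent uniform batches. Then an independent uniform *selector* picks one of them. This does not change the law of the algorithm. The analysis conditions on the pools and leaves the selectors random.

Let $A_k$ be the set of indices that appear in none of the first $k$ pools, with $A_0=[n]$. Pool $k$ is *new* if its $m$ indices are distinct and lie in $A_{k-1}$.

For random variables $W$ and $V$, let $H(W\mid V)$ be the expected divergence of $\mathrm{Law}(W\mid V)$ from a product reference measure. This measure has a factor $\pi$ for the parameter component of $W$, if there is one, and a factor $\mu_z$ for each data point in $W$. For example, $H(X_k\mid S)=\mathbb E\,\mathrm{KL}(\mu_k^S\|\pi)$ is the quantity controlled by earlier entropy flows. We follow $H(X_k\mid S_{A_k})$ instead.

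### 3.2. The flow inequality

From now on, $(P,\pi)$ is $\gamma$-hypercontractive unless stated otherwise.

**Lemma 3 (One step)** *Let $X\in\mathcal H$, $U=(U_1,\dots,U_M)\in(\mathcal Z^b)^M$ and $V$ have any joint law. Let $I$ be uniform on $[M]$ and independent of them. Given $(X,U,V,I)$, draw $X'\sim P_{U_I}(X,\cdot)$. Then*

$$H(X'\mid V)\le\theta\,H(X\mid U,V)+H(U\mid V)+2\,\mathbb E\bar\Delta(X).$$

**Proof** (Sketch, see Appendix B) The step differs from $\bar P$ only because $X$ and $V$ carry information about the selected batch. This is at most a fraction $1/M$ of their information about the whole pool. Removing the pool from the conditioning releases enough entropy to pay for it. ■

The factor $1/M$ comes from direct-sum and round-elimination arguments in communication complexity (Chakrabarti et al., 2001; Sen and Venkatesh, 2008). Paying for an interaction with an increment of conditional entropy is in the spirit of Lacker's (2023) hierarchy for particle systems. Hiding the selected data among decoys recalls Steinke and Zakynthinou (2020), although our decoys are themselves training points. The view of subsampling as a source of noise appears in Blanc (2023).

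**Theorem 4 (Population entropy flow)** *Fix $L$ pools. Let $S$ have any law, and let $X_0$ have any conditional law $\nu_S$ given $S$. Set $c_k:=\bar\Delta(X_{k-1})$ if pool $k$ is new, and $c_k:=\Delta_S$ otherwise. Then*

$$H(X_L,S_{A_L})\le H(S)+\mathbb E\Big[\theta^L\,\mathrm{KL}(\nu_S\|\pi)+2\sum_{k=1}^L\theta^{L-k}c_k\Big].$$

The iterate may depend very strongly on the discarded points, but there are at most $mL$ of them. They play the role of a compression set (Littlestone and Warmuth, 1986). Allowing an arbitrary law for $S$ is what yields high-probability bounds.

## 4. Generalization Bounds with a Population Expansion Term

### 4.1. The main bound

**Theorem 5 (Generalization error from the population kernel)** *Let $\ell$ be $s^2$-subgaussian and let $(P,\pi)$ be $\gamma$-hypercontractive. Fix $0\le\tau\le T$, $\zeta\in(0,1)$, and one of the two pairs*

$$\text{(i)}\quad\varrho=\frac{m^2\tau(\tau+1)}n,\ \ \Gamma=0;\qquad\qquad\text{(ii)}\quad\varrho=\frac{m\tau}n,\ \ \Gamma=\frac{2m^2\tau}{n}\cdot\frac{\Delta_S}\gamma.$$

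*With probability at least $1-\zeta$ over $S\sim\mu_z^{\otimes n}$,*

$$\mathbb E_{\rho_T^S}|G_S|\le\frac{2s}{\sqrt n}\Big\{2\int_{T-\tau}^Te^{-\gamma(T-t)}\,\mathbb E_{\rho_t^S}[\bar\Delta]\,\mathrm dt+e^{-\gamma\tau}K_{T-\tau}+\Gamma+\log\frac3\zeta\Big\}^{1/2}+\mathrm{Rem},\tag{4}$$

*where*

$$\mathrm{Rem}=2s\sqrt{\frac\varrho n}\,\Big\{K_T+m\tau\log(en)+\log\frac8\zeta\Big\}^{1/2}.$$

*If $\ell$ takes values in $[0,1]$, then (4) holds with $s=1/2$ and $\mathrm{Rem}=\varrho$.*

*For integers $\tau\le T$, the same bounds hold for the discrete iterates. One replaces $\rho_t^S$ by $\mu_t^S$ (also in $K_t$), $e^{-\gamma\tau}$ by $\theta^\tau$, and the integral by $\sum_{k=T-\tau}^{T-1}\theta^{T-1-k}\mathbb E_{\mu_k^S}[\bar\Delta]$.*

**Proof** (Sketch, see Appendix C) Start Theorem 4 at time $T-\tau$, and split $G_S$ into the contributions of the retained and the discarded points. The flow controls the first part, and the second is $\mathrm{Rem}$. A pool that is not new makes us discard all points in case (i), and is charged to $\Gamma$ in case (ii). ■

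For $\tau=0$, both $\Gamma$ and $\mathrm{Rem}$ vanish and we recover (2). In general, under the regularity conditions for (1),

$$e^{-\gamma\tau}K_{T-\tau}\le\int_0^{T-\tau}e^{-\gamma(T-t)}\Delta_{P,P_S}(v_t)\,\mathrm dt+e^{-\gamma T}K_0.$$

So (4) is Theorem 7 of Dupuis et al. (2025a) with the expansion term exchanged for $2\bar\Delta$ on $[T-\tau,T]$, at the price of $\Gamma$ and $\mathrm{Rem}$. When $\tau\gg1/\gamma$, this window carries almost all the weight of the integral. Theorem 5 itself needs no regularity of $v_t$.

**Corollary 6** *Let $\ell\in[0,1]$, $\gamma\le1/2$, $\alpha=2$ and $p_0=\pi$. Assume that $\bar\Delta\le D$, and that $K_t\le K$ for all $t$ and $S$, where $K\ge e$. For every $T$, with probability at least $1-\zeta$,*

$$\mathbb E_{\rho_T^S}|G_S|\le\sqrt{\frac{2D/\gamma+1+\log(3/\zeta)}n}+\frac{54\,b^2\log^2K}{\gamma^2n}.$$

**Proof** Use case (i) with $\tau=\min(T,\gamma^{-1}\log K)$. Since $K_0=0$, we have $e^{-\gamma\tau}K_{T-\tau}\le1$. Since $\gamma^{-1}\log K\ge2$, we have $\tau(\tau+1)\le\frac32\gamma^{-2}\log^2K$. ■

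Inequality (2) needs $K\ll n$. Corollary 6 needs $D/\gamma\ll n$ and $\log K\ll\gamma\sqrt n/b$, so a very crude bound on $K$ suffices. On a finite parameter space, for instance, $K_t\le\log(1/\min\pi)$ holds for every algorithm, with or without added noise.

### 4.2. Random reshuffling

The quadratic dependence on $\tau$ in case (i) is caused by repeated indices. It disappears when each epoch cuts an independent uniform permutation of $[n]$ into $n/b$ consecutive batches.

**Proposition 7** *Under random reshuffling, let $\tau\le T$ be integers such that steps $T-\tau+1,\dots,T+(M-1)\tau$ lie in one epoch. Then the discrete version of Theorem 5 holds with $\varrho=m\tau/n$ and $\Gamma=n\theta^\tau$.*

With $\tau=\lceil\gamma^{-1}\log(K+n)\rceil$, the remainder for bounded losses is $O(m\log(K+n)/(\gamma n))$. The excluded steps form a fraction of each epoch of the same order.

### 4.3. The case of SGLD

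Consider the recursion

$$X_{k}=(1-\lambda\eta)X_{k-1}-\eta\,\widehat g(X_{k-1},S_{B_k})+\sigma\mathcal N(0,I_d).$$

Take the Gaussian prior with $\gamma=\lambda\eta\le1/2$. Set $\alpha=2$ and $a:=\eta^2/\sigma^2$.

**Corollary 8** *For independent $U,U'\sim\mu_z^{\otimes b}$, Theorem 5 holds with*

$$\bar\Delta(x)=\log\mathbb E\exp\big(a\,\langle\widehat g(x,U),\widehat g(x,U')\rangle\big).\tag{5}$$

*Suppose further that $b=1$, that $z=(\phi,y)$ with $\phi\sim\mathcal N(0,I_d)$ and arbitrary labels $y$, and that $\widehat g(x,z)=\psi(x,z)\phi$ with $|\psi|\le1$. Let $\ell\in[0,1]$, $p_0=\pi$ and $a^2\le1/2$. For every $T$, with probability at least $1-2\zeta$,*

$$\mathbb E_{\rho_T^S}|G_S|\le\sqrt{\frac{2(a+2da^2)/\gamma+1+\log(3/\zeta)}n}+\frac{36\,\tau_0(\tau_0+1)}n,\qquad\tau_0:=\frac1\gamma\log\frac d{\gamma\zeta}.$$

The second part covers generalized linear models trained with any $1$-Lipschitz surrogate loss, convex or not. Theorem 12 of Dupuis et al. (2025a), like the bound of Mou et al. (2018), has $a\,\mathbb E\|\widehat g\|^2$ in place of (5). For $a=d^{-1/2}$ and $|\psi|$ of order one, it gives a bound of order $(\sqrt d/(\gamma n))^{1/2}$, which is vacuous for $d\gtrsim(\gamma n)^2$. Corollary 8 gives $(\gamma n)^{-1/2}+\log^2(d/\gamma)/(\gamma^2n)$ at fixed confidence.

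## 5. The Largest Tolerable Empirical Expansion

### 5.1. Three regimes

We now ask when a small population expansion ensures generalization. Let $\mathcal A(n,\gamma,\Delta)$ be the class of all learning problems with $\ell\in[0,1]$, algorithms with $b=1$, and $\gamma$-hypercontractive priors such that $p_0=\pi$ and, with $\alpha=2$,

$$\sup_x\bar\Delta(x)\le\gamma,\qquad\sup_{x,z}\mathrm{KL}(\delta_xP_z\|\delta_xP)\le\Delta.$$

The first condition makes the integral in (4) at most one. Let $\Delta^\star(n,\gamma)$ be the supremum of those $\Delta$ for which $\mathbb E[G_S(Y_T)]\le1/10$ throughout this class and for all $T$. Inequalities (2) and (3) give $\Delta^\star\gtrsim\gamma n$.

**Theorem 9** *There are absolute constants $c,C>0$ such that, for all $n\ge C$ and all $\gamma\in(0,1/2]$,*

$$c\,\max\Big\{\gamma n\,e^{c\gamma\sqrt n},\ \frac{(\gamma n)^2}{\log n}\Big\}\ \le\ \Delta^\star(n,\gamma)\ \le\ C\,\gamma n(1+\gamma n)(\log n)^4\,e^{C\gamma\sqrt{n\log n}}.$$

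The following table summarizes the theorem. The symbol $\widetilde\Theta$ hides powers of $\log n$.

| Range of $\gamma$ | Threshold | Attained by |
|---|---|---|
| $\gamma\le1/n$ | $\Delta^\star=\widetilde\Theta(\gamma n)$ | Inequality (2) |
| $1/n\le\gamma\le(n\log n)^{-1/2}$ | $\Delta^\star=\widetilde\Theta((\gamma n)^2)$ | Theorem 5 (ii) |
| $\gamma\ge n^{-1/2}\log n$ | $\log\Delta^\star=\widetilde\Theta(\gamma\sqrt n)$ | Theorem 5 (i) |

**Proof** (Sketch, see Appendix D) The left inequality follows from Theorem 5. For the right one with $\gamma\ge1/n$, we build an algorithm with a short-term and a long-term register. The first register detects that a data point was seen recently. Each detection is used to write that point into the second register and to repair part of the damage done by the prior noise. Detections almost never occur under $\bar P$. Under $P_S$ they are frequent enough to memorize the whole dataset. ■

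For $\gamma=n^{-3/4}$, this algorithm has $G_S(X_k)\ge3/4$ for all $k\in[n^3/2,2n^3]$, with probability $1-o(1)$. Now run the same kernels with reshuffling, for which (3) remains valid. Proposition 7 with $\tau=\lceil2\gamma^{-1}\log n\rceil$ gives an expected gap $O(n^{-1/4}\log n)$, at all but a vanishing fraction of the steps of every epoch.

### 5.2. A modified LSI is not enough

**Proposition 10** *For every $n$, there are a learning problem with $\ell\in[0,1]$ and an algorithm with $b=1$ that have the following properties. The prior $P=\bar P$ satisfies a modified LSI with constant $3/8$, and $K_t\le(n+1)\log(8n)$ for all $t$ and $S$. Nevertheless, $\liminf_{T\to\infty}\mathbb E_{\rho_T^S}[G_S]\ge3/4$ for every $S$.*

Here $\bar\Delta=0$. If (4) held in case (i) for any fixed $M$, the choice $\tau=8\log n$ would give a gap $O(n^{-1/2})$ at all large times.

## 6. Conclusion and Future Work

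For minibatch Markov algorithms, the expansion term can be evaluated on the population kernel. How much of the empirical expansion remains depends on the forgetting time $1/\gamma$ of the prior, with transitions near $\sqrt n$ and $n$.

**Future directions.** Theorem 9 leaves a logarithmic window around $\gamma=n^{-1/2}$, and it treats only $b=1$. The best dependence on $b$ for algorithms that average gradients is not settled here. Also, $\bar\Delta$ depends on $\mu_z$, so a fully empirical certificate would require estimating quantities such as (5).

---

Appendices A to D contain the full proofs for Sections 2 to 5, in that order.

## Appendix A. Omitted proofs of Section 2

**Proof of Lemma 2.** Let $p=1+\theta$ and $q=1+1/\theta$, so that $p/q=\theta$. Let $f$ be bounded and set $F:=q\log P(e^{f/p})$. Donsker–Varadhan, applied at each $x$, gives

$$Rf(x)\le p\,\mathrm{KL}(\delta_xR\|\delta_xP)+\theta F(x).$$

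A second application, followed by hypercontractivity, gives

$$\nu(F)\le\mathrm{KL}(\nu\|\pi)+q\log\|Pe^{f/p}\|_{L^q(\pi)}\le\mathrm{KL}(\nu\|\pi)+\theta^{-1}\log\pi(e^f).$$

Hence $\nu R(f)-\log\pi(e^f)$ is at most the claimed bound. Take the supremum over $f$.

For the modified LSI, normalize $\pi(f)=1$ and set $\nu=f\pi$. By Donsker–Varadhan and the case $R=P$,

$$\mathbb E_\pi[fP\log f]=\nu P(\log f)\le\mathrm{KL}(\nu P\|\pi)\le\theta\,\mathrm{Ent}_\pi(f).\tag{6}$$

Subtract this from $\mathbb E_\pi[f\log f]=\mathrm{Ent}_\pi(f)$. ■

## Appendix B. Omitted proofs of Section 3

**Proof of Lemma 3.** Let $\alpha'=\alpha/(\alpha-1)$. For a probability $\nu$ and a bounded $f$, Donsker–Varadhan and Hölder's inequality give

$$\nu(f)\le\alpha'\mathrm{KL}(\nu\|\delta_x\bar P)+\alpha'\log\bar Pe^{f/\alpha'}(x)\le\alpha'\mathrm{KL}(\nu\|\delta_x\bar P)+\bar\Delta(x)+\log Pe^f(x).$$

Therefore

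$$\mathrm{KL}(\nu\|\delta_xP)\le\alpha'\,\mathrm{KL}(\nu\|\delta_x\bar P)+\bar\Delta(x).\tag{7}$$

Let $\lambda^{x,v}$ be the law of $U$ given $(X,V)=(x,v)$, and let $\lambda_i^{x,v}$ be its marginals. The law of $X'$ given $(X,V)=(x,v)$ is

$$\delta_xR_v=\frac1M\sum_{i=1}^M\int\delta_xP_u\,\mathrm d\lambda_i^{x,v}(u).$$

We use convexity, data processing through $u\mapsto\delta_xP_u$, and superadditivity:

$$\mathrm{KL}(\delta_xR_v\|\delta_x\bar P)\le\frac1M\sum_{i=1}^M\mathrm{KL}(\lambda_i^{x,v}\|\mu_z^{\otimes b})\le\frac1M\mathrm{KL}(\lambda^{x,v}\|\mu_z^{\otimes m}).$$

Apply Lemma 2 to $\mathrm{Law}(X\mid V=v)$ and $R_v$, use (7), and average over $v$. This gives

$$H(X'\mid V)\le\theta H(X\mid V)+\frac{(1+\theta)\alpha'}M\,H(U\mid X,V)+2\,\mathbb E\bar\Delta(X).$$

By the choice of $M$, the middle coefficient is at most $\theta$. Expanding $H(X,U\mid V)$ by the chain rule in both orders gives

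$$H(X\mid V)+H(U\mid X,V)=H(X\mid U,V)+H(U\mid V).$$

The lemma follows since $\theta\le1$. No subtraction was used, so infinite values cause no difficulty. ■

**Proof of Theorem 4.** We may assume $H(S)<\infty$. Set $H_k:=H(X_k\mid S_{A_k})$ and $d_k:=H(S_{A_k})$. The sequence $(d_k)$ is finite and nonincreasing. We claim that

$$H_k\le\theta H_{k-1}+(d_{k-1}-d_k)+2\,\mathbb Ec_k.\tag{8}$$

Suppose that pool $k$ is new. Apply Lemma 3 with $X=X_{k-1}$, $V=S_{A_k}$, and $U$ the data indexed by the pool. The selector of step $k$ is independent of $(X_{k-1},S)$. The pair $(U,V)$ is a rearrangement of $S_{A_{k-1}}$, so $H(X\mid U,V)=H_{k-1}$ and $H(U\mid V)=d_{k-1}-d_k$. This proves (8).

Suppose that pool $k$ is not new. Convexity gives $H_k\le H(X_k\mid S_{A_{k-1}})$. Given $S_{A_{k-1}}$ and $X_{k-1}=x$, the law of $X_k$ is a mixture of the measures $\delta_xP_{S_B}$. By convexity, its divergence from $\delta_xP$ has expectation at most $\mathbb E\Delta_S$. Lemma 2, applied conditionally on $S_{A_{k-1}}$, yields $H_k\le\theta H_{k-1}+2\mathbb E\Delta_S$. This again implies (8).

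Iterating (8) gives

$$H_L\le\theta^LH_0+d_0-d_L+2\sum_{k=1}^L\theta^{L-k}\,\mathbb Ec_k.$$

Finally, $H_L+d_L=H(X_L,S_{A_L})$, $H_0=\mathbb E\,\mathrm{KL}(\nu_S\|\pi)$ and $d_0=H(S)$. ■

## Appendix C. Omitted proofs of Section 4

### C.1. Proof of Theorem 5

**Step 1: the final window.** Restart the step count at time $T-\tau$. In the Poissonized case, let $X_0\sim\nu_S:=\rho^S_{T-\tau}$, and let $L$ be an independent Poisson variable with mean $\tau$. Then $X_L\sim\rho_T^S$ given $S$. In the discrete case, take $\nu_S:=\mu^S_{T-\tau}$ and $L=\tau$.

Let $\omega$ consist of $L$ and the first $L$ pools. It is independent of $(S,X_0)$. In case (ii), set $A:=A_L$. In case (i), set $A:=A_L$ if all $L$ pools are new, and $A:=\emptyset$ otherwise. Let $J:=[n]\setminus A$.

Two given positions in the pools hold the same index with probability at most $1/n$. In case (i), this gives

$$\mathbb E|J|\le\mathbb E\Big[mL+\binom{mL}2\Big]\le m^2\,\mathbb E[L^2]\le n\varrho.$$

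In case (ii), $\mathbb E|J|\le m\tau=n\varrho$. Also, pool $k$ fails to be new with probability at most $m^2k/n$. Hence, in case (ii),

$$2\Delta_S\,\mathbb E\sum_{k=1}^L\theta^{L-k}\mathbf 1\{\text{pool }k\text{ is not new}\}\le\frac{2m^2\tau\Delta_S}{\gamma n}=\Gamma.\tag{9}$$

Define

$$\mathcal C(S):=\mathbb E[\theta^L]\,\mathrm{KL}(\nu_S\|\pi)+2\,\mathbb E\Big[\sum_{k=1}^L\theta^{L-k}\bar\Delta(X_{k-1})\Bigm|S\Big]+\Gamma.$$

We check that $\mathcal C(S)$ is the sum of the first three terms in braces in (4). This is immediate in the discrete case. In the Poissonized case, $\mathbb E[\theta^L]=e^{-\gamma\tau}$. With $a_i:=\mathbb E[\bar\Delta(X_i)\mid S]$, the Beta integral shows that the expected sum equals

$$\sum_{i,j\ge0}\frac{e^{-\tau}\tau^{i+j+1}}{(i+j+1)!}\,\theta^ja_i=\int_0^\tau e^{-\gamma(\tau-t)}\sum_{i\ge0}\frac{e^{-t}t^i}{i!}a_i\,\mathrm dt.$$

The inner sum on the right is $\mathbb E_{\rho^S_{T-\tau+t}}[\bar\Delta]$, as required.

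**Step 2: the retained points.** For $E\subseteq[n]$, let

$$G^E(w):=\frac1n\sum_{i\in E}\big(\mathcal R(w)-\ell(w,z_i)\big),$$

so that $G_S=G^A+G^J$. Under $\mu_z^{\otimes n}$, the variable $G^E(w)$ is $(s^2|E|/n^2)$-subgaussian. With the convention $0/0=0$, it follows that

$$\mathbb E_{\mu_z^{\otimes n}}\exp\Big(\frac{n^2G^E(w)^2}{4s^2|E|}\Big)\le\sqrt2.\tag{10}$$

The same bound holds with $n$ in place of $|E|$.

Now give $S$ an arbitrary law $Q$, and keep the conditional law of everything else given $S$. Condition on $\omega$. If $A=\emptyset$, then $G^A=0$. Otherwise $A=A_L$, and Donsker–Varadhan with (10) bounds $\frac n{4s^2}\mathbb E[G^A(X_L)^2\mid\omega]$ by $H(X_L,S_{A_L})+\log\sqrt2$.

Apply Theorem 4 and average over $\omega$. All the terms are nonnegative. Pools that are not new do not contribute in case (i), and they are covered by (9) in case (ii). Setting $F(S):=\frac n{4s^2}\mathbb E[G^A(X_L)^2\mid S]$, we obtain

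$$\mathbb E_Q[F]\le\mathrm{KL}(Q\|\mu_z^{\otimes n})+\mathbb E_Q[\mathcal C]+\log\sqrt2\qquad\text{for every }Q.\tag{11}$$

For $r<\infty$, consider the event $\{\mathcal C\le r,\ F>\mathcal C+\log(2\sqrt2/\zeta)\}$. Suppose it has probability $p>0$, and let $Q$ be $\mu_z^{\otimes n}$ conditioned on it. Then (11) gives $\log(2\sqrt2/\zeta)\le\log(1/p)+\log\sqrt2$, so $p\le\zeta/2$. Let $r\to\infty$ and use Jensen's inequality. With probability at least $1-\zeta/2$,

$$\mathbb E\big[|G^A(X_L)|\bigm|S\big]\le\frac{2s}{\sqrt n}\{\mathcal C(S)+\log(3/\zeta)\}^{1/2}.\tag{12}$$

**Step 3: the discarded points.** If $\ell\in[0,1]$, then $|G^J|\le|J|/n$, so $\mathbb E[|G^J(X_L)|\mid S]\le\varrho$. Hoeffding's lemma gives $s=1/2$, which finishes this case.

In general, fix $S$. The divergence of $\mathrm{Law}(J,X_L\mid S)$ from $\mathrm{Law}(J)\otimes\pi$ equals $K_T$ plus the mutual information between $J$ and $X_L$. That information is at most the Shannon entropy of $J$. An $\mathbb N$-valued variable of mean $\tau$ has entropy at most $1+\log(1+\tau)$. Since $J$ is a function of $\omega$, its entropy is at most

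$$1+\tau+m\tau\log n\le1+m\tau\log(en).$$

By Donsker–Varadhan,

$$\mathbb E\Big[\frac{n^2G^J(X_L)^2}{4s^2|J|}\Bigm|S\Big]\le K_T+1+m\tau\log(en)+\log\Xi(S),$$

where $\Xi(S)$ is the integral of $\exp(n^2G^J(w)^2/(4s^2|J|))$ under $\mathrm{Law}(J)\otimes\pi$. By (10) and Markov's inequality, $\Xi(S)\le2\sqrt2/\zeta$ with probability at least $1-\zeta/2$.

On this event, apply Cauchy–Schwarz, and use $\mathbb E|J|\le n\varrho$ and $2\sqrt2e\le8$. This gives $\mathbb E[|G^J(X_L)|\mid S]\le\mathrm{Rem}$. Adding (12) completes the proof. ■

### C.2. Proof of Proposition 7

Let $\Omega$ be the set of indices still unused in the epoch just before step $T-\tau+1$. By assumption, $|\Omega|\ge m\tau$. Draw a uniform sequence of $M\tau$ disjoint batches from $\Omega$, group them into $\tau$ pools, and select one batch uniformly in each pool. By symmetry, the selected batches form a uniform sequence of disjoint batches from $\Omega$, as reshuffling requires. All pools are new, and $|J|=m\tau$.

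Repeat Appendix C.1 with $\omega$ consisting of $\Omega$ and the pools. This variable is independent of $S$, and the selectors are independent of $(\omega,S,X_{T-\tau})$. The only change is that the initial law in Theorem 4 is now $\mathrm{Law}(X_{T-\tau}\mid S,\Omega)$.

Averaged over $\Omega$, the divergence of this law from $\pi$ exceeds $\mathrm{KL}(\mu^S_{T-\tau}\|\pi)$ by at most the entropy of $\Omega$, which is at most $n\log2$. This accounts for $\Gamma=n\theta^\tau$. In Step 3, the entropy of $J$ is at most $m\tau\log n$. ■

### C.3. Proof of Corollary 8

Identity (5) is the standard second-moment formula for Gaussian mixtures (Ingster and Suslina, 2003). Put $h_u=\eta\widehat g(x,u)/\sigma$. The density of $\delta_xP_u$ with respect to $\delta_xP$ at the point $\theta x+\sigma\varepsilon$ is $\exp(-\langle h_u,\varepsilon\rangle-\|h_u\|^2/2)$. For standard Gaussian $\varepsilon$, the product of two such densities has mean $\exp\langle h_u,h_{u'}\rangle$. Integrating over $u$ and $u'$ gives (5).

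For the second part, let $W=a\langle\widehat g(x,z),\widehat g(x,z')\rangle$. For each unit vector $e$, we have $|\mathbb E\langle e,\widehat g\rangle|\le\mathbb E|\langle e,\phi\rangle|\le1$. Hence $\mathbb EW=a\|\mathbb E\widehat g\|^2\le a$. Moreover,

$$\mathbb E\cosh W\le\mathbb E\cosh(a\langle\phi,\phi'\rangle)=(1-a^2)^{-d/2}=:\chi.$$

Since $e^W\le1+W+2(\cosh W-1)$, we obtain $\mathbb Ee^W\le a+2\chi-1\le(1+a)\chi^2$. Therefore

$$\bar\Delta\le a-d\log(1-a^2)\le a+2da^2.$$

By convexity, $\mathrm{KL}(\delta_xP_S\|\delta_xP)\le\frac a{2n}\sum_i\|\phi_i\|^2$. Iterating Lemma 2 gives $K_t\le\frac a{\gamma n}\sum_i\|\phi_i\|^2$ for all $t$. By Markov's inequality, this is at most $d/(\gamma\zeta)$ with probability at least $1-\zeta$. Apply case (i) of Theorem 5 with $\tau=\min(T,\tau_0)$, using $K_0=0$ when $\tau=T$. ■

## Appendix D. Omitted proofs of Section 5

In Appendices D.1 to D.3, $n$ exceeds an absolute constant, and $o(1)$ terms are uniform in $\gamma$.

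### D.1. The left inequality of Theorem 9

Apply Theorem 5 with $m=6$, $\zeta=1/100$ and $\Delta_S=\Delta$. Twice the integral in (4) is at most $2$. We also have $K_0=0$, and $K_t\le2\Delta/\gamma$ by (3). Since $|G_S|\le1$, the exceptional event adds at most $1/100$ to the expected gap.

Case (i) with $\tau=\min(T,\sqrt n/60)$ gives

$$\mathbb E[G_S(Y_T)]\le\Big(\frac{2\Delta e^{-\gamma\sqrt n/60}}{\gamma n}\Big)^{1/2}+\frac2{100}+o(1).$$

This is at most $1/10$ if $\Delta\le10^{-3}\gamma n\,e^{\gamma\sqrt n/60}$.

If $\gamma n\ge600\log n$, case (ii) with $\tau=\min(T,\gamma^{-1}\log n)$ gives

$$\mathbb E[G_S(Y_T)]\le\Big(\frac{2\Delta}{\gamma n^2}+\frac{72\Delta\log n}{(\gamma n)^2}\Big)^{1/2}+\frac2{100}+o(1).$$

This is at most $1/10$ if $\Delta\le10^{-5}(\gamma n)^2/\log n$. If $\gamma n<600\log n$, then $(\gamma n)^2/\log n\le600\gamma n$, and the first bound suffices after decreasing $c$. ■

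### D.2. The right inequality for $\gamma\le1/n$

Take the cube prior in dimension $d=\lceil2/\gamma^2\rceil$. Let $z$ be uniform on $[d]$, and let $\ell(x,z)=\mathbf 1\{x_z=-1\}$. The kernel $P_z$ makes a prior step and then, with probability $\gamma n$, sets coordinate $z$ to $+1$.

The density $f_z$ of $\delta_xP_z$ with respect to $\delta_xP$ depends only on coordinate $z$. It satisfies $f_z\le1+2n$ and $\int|f_z-1|\,\mathrm d\,\delta_xP\le2\gamma n$. On $[0,1+2n]$ we have $f\log f-f+1\le|f-1|\log(1+2n)$. Hence

$$\mathrm{KL}(\delta_xP_z\|\delta_xP)\le2\gamma n\log(1+2n).$$

The functions $f_z-1$ are orthogonal in $L^2(\delta_xP)$, with squared norms at most $2n\le2/\gamma$. Therefore $\bar\Delta\le2/(\gamma d)\le\gamma$.

Coordinates outside the sample stay uniform. A coordinate in the sample is set to $+1$ with some probability $p\ge\gamma$ at each step, so its mean converges to $p/(p+\gamma-p\gamma)\ge1/2$. The limiting expected gap is thus at least $\frac12(1-n/d)-\frac14>\frac1{10}$. ■

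### D.3. The right inequality for $1/n\le\gamma\le1/2$

**Parameters.** Define, in this order,

$$h=\Big\lceil\max\Big(\frac1\gamma,\sqrt{n\log n}\Big)\Big\rceil,\qquad q=\Big\lceil\frac1{\gamma^2n\log n}\Big\rceil,\qquad g=\Big\lceil\frac{40\,qn\log n}h\Big\rceil,$$

$$r=\lceil80\,\theta^{-2g}\log n\rceil,\qquad\beta=r\big(1+\lceil4n/q\rceil\big),\qquad\Lambda=2\beta\log\frac2\gamma+10\log n,\qquad d=\Big\lceil\frac{16\Lambda}{\gamma\theta^{2h}}\Big\rceil.$$

Then $h\le n$ and $q\le n$. Since $qn\log n\le2h^2$, we have $g\le80h$. We also have

$$\beta\le6r(\gamma n)^2\log n,\qquad\theta^{-h}\le e^{2\gamma h}\le e^{4+2\gamma\sqrt{n\log n}}.\tag{13}$$

**The learning problem.** A state is a pair $x=(y,v)$. Here $y\in\{\pm1\}^d$, and $v$ consists of $4n$ blocks of $r$ signs each. The prior is the cube prior on all these coordinates. A block is *on* if its average is at least $\theta^g/2$. The blocks are divided into $q$ groups of at most $\lceil4n/q\rceil$ blocks.

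A data point is a pair $z=(\xi,j)$ with independent components. The label $j$ is uniform on $[4n]$. The pattern $\xi\in\{-1,0,1\}^d$ has independent coordinates, each equal to $0$ with probability $\theta$ and to a uniform sign otherwise. The loss is

$$\ell(x,z)=\mathbf 1\{\text{block }j\text{ is not on}\}.$$

Let $|\xi|$ be the size of the support of $\xi$, and call $\xi$ *regular* if $\gamma d/2\le|\xi|\le2\gamma d$. By Chernoff's bound, a pattern is irregular with probability at most $2e^{-\gamma d/8}\le2n^{-20}$.

**The algorithm.** If $\xi$ is irregular, set $P_z=P$. Otherwise, a step consists of the following operations.

1. Pick a group uniformly. Raise an *alarm* if $\langle\xi,y\rangle\ge\theta^h|\xi|/2$.
2. If there is an alarm, fill block $j$ with $+1$. Do the same for every block of the chosen group that is on.
3. Apply the prior noise to $v$. Replace $y$ by $y^\xi$, which equals $\xi$ on the support of $\xi$ and $y$ elsewhere.

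**The empirical expansion.** Operation 2 changes at most $\beta$ signs. The new $v$ therefore has density at most $(2/\gamma)^\beta$ with respect to a prior step. For regular $\xi$, a prior step moves $y$ to $y^\xi$ with probability at least $(\gamma/2)^{2\gamma d}e^{-\gamma d}$. Using (13) and $g\le80h$, we obtain

$$\mathrm{KL}(\delta_xP_z\|\delta_xP)\le(2\gamma d+\beta)\log\frac2\gamma+\gamma d\le C(\gamma n)^2(\log n)^4e^{C\gamma\sqrt{n\log n}}.$$

**The population expansion.** Fix $x$ and draw $z\sim\mu_z$. Then $y^\xi$ has exactly the law of a prior step from $y$. Given the support of $\xi$, its signs are independent and uniform. Only regular patterns raise alarms, so Hoeffding's inequality bounds the probability of an alarm by $\exp(-\theta^{2h}\gamma d/16)\le e^{-\Lambda}$.

Let $\varphi(y'):=\mathbb P(\text{alarm}\mid y^\xi=y')$. Since $0\le\varphi\le1$, we have $\|\varphi\|_{L^2(\delta_xP)}^2\le e^{-\Lambda}$. Separate three cases: regular patterns without an alarm, irregular patterns, and alarms. This shows that the density of $\delta_x\bar P$ with respect to $\delta_xP$ is at most

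$$1+2n^{-20}+(2/\gamma)^\beta\varphi(y').$$

By the choice of $\Lambda$, its $L^2$ norm is at most $1+3n^{-5}$. Hence $\bar\Delta(x)\le6n^{-5}\le\gamma$.

**Four likely events.** Run the algorithm from $\pi$ for $2n^3$ steps. Draw the indices, the groups and the resampling noise for $v$ in advance. Call a step a *repeat* if its index was drawn in one of the $h$ preceding steps. Each of the following events has probability $1-o(1)$.

*(a) All $n$ patterns are regular, and every repeat raises an alarm.*

Regularity follows from a union bound. For the alarms, consider the version of $y$ in which every pattern overwrites, regular or not. It agrees with the true $y$ when all patterns are regular.

Condition on the index sequence, and consider a repeat of index $i$. Condition also on its pattern $\xi$, assumed regular. Since the previous draw of $i$, some number $k<h$ of distinct other indices were drawn. A coordinate in the support of $\xi$ is untouched by their patterns with probability $\theta^k$. Otherwise it carries an independent uniform sign.

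Thus $\langle\xi,y\rangle$ is a sum of $|\xi|$ independent signs of mean $\theta^k\ge\theta^h$. By Hoeffding's inequality, the alarm is missed with probability at most $e^{-\Lambda}\le n^{-10}$. Take a union bound over the steps.

*(b) For each group, any $g$ consecutive steps after step $h$ contain a repeat that picks this group.*

The number of distinct indices in $h$ consecutive draws has mean at least $n(1-e^{-h/n})\ge h/2$. By the bounded differences inequality, it is at least $h/4$ except with probability $e^{-h/8}$. With probability $1-o(1)$, this holds for all windows of the run.

Whenever the preceding $h$ draws have this property, the next step is a repeat that picks the given group with conditional probability at least $h/(4nq)$. Hence $g$ consecutive failures of this kind have probability at most $e^{-gh/(4nq)}\le n^{-10}$. There are at most $2n^4$ choices of a group and a starting step.

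*(c) Every index is drawn at two consecutive steps between steps $h+1$ and $n^3/2$.*

This range contains at least $n^3/5$ disjoint pairs of steps. The failure probability is therefore at most $ne^{-n/5}$.

*(d) Under the noise alone, no block started from its initial value is ever on. A block filled with $+1$ is still on after any run of at most $g$ consecutive noise steps.*

In the first situation, the $r$ signs of the block are independent with mean $0$. In the second, they are independent with mean at least $\theta^g$. By Hoeffding's inequality, each failure has probability at most $e^{-r\theta^{2g}/8}\le n^{-10}$. There are $O(n^7)$ choices of a block and a run of steps.

**Conclusion.** Assume (a) to (d). By (d) and induction on the step, a block whose label is absent from the sample is never on and never filled.

By (a) and (c), every block whose label occurs in the sample is filled at some step in $(h,n^3/2]$. Suppose that a block is filled at a step $k>h$. By (d), it is on after each of the steps $k,\dots,k+g-1$, until it is filled again. By (a) and (b), it is filled again no later than step $k+g$, unless the run has ended. So it stays on until step $2n^3$.

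Consequently, for every $k\in[n^3/2,2n^3]$, the blocks that are on are exactly the labels of the sample. This gives $\widehat{\mathcal R}_S(X_k)=0$ and $\mathcal R(X_k)\ge3/4$. Since $N_{n^3}$ lies in this range with probability $1-o(1)$, we conclude that $\mathbb E[G_S(Y_{n^3})]\ge3/4-o(1)>1/10$. ■

### D.4. Proof of Proposition 10

Let $z$ be uniform on $[4n]$. The states are the subsets $x\subseteq[4n]$ with $|x|\le n$, and the loss is $\ell(x,z)=\mathbf 1\{z\notin x\}$. If $z\in x$, the algorithm stays at $x$. Otherwise it moves to $\emptyset$ or to $x\cup\{z\}$, with probability $1/2$ each. When $|x|=n$, the second move is also replaced by a move to $\emptyset$.

We have $\bar P(x,\{\emptyset\})\ge3/8$ for every $x$. So $\bar P=\frac38\delta_\emptyset+\frac58R$ for some kernel $R$. Let $\pi$ be the invariant law of $\bar P$. Joint convexity and data processing give

$$\mathrm{KL}(\nu\bar P\|\pi)\le\tfrac58\,\mathrm{KL}(\nu\|\pi)\quad\text{for all }\nu.$$

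By the computation in (6), this implies a modified LSI with constant $3/8$.

From $\emptyset$, the kernel $\bar P$ reaches a state $x$ in $|x|$ steps with probability at least $(8n)^{-|x|}$. Hence $\pi(x)\ge\frac38(8n)^{-n}$, and $K_t\le(n+1)\log(8n)$.

Now fix $S$. Under $P_S$, every state that contains all the sample values is absorbing. From any other state, the chain can move to $\emptyset$ and then collect the sample values one at a time. The state space is finite, so absorption occurs almost surely. At an absorbing state, $\widehat{\mathcal R}_S=0$ and $\mathcal R\ge3/4$. ■
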